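\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Second-Order Bounds for the Betting Loss via a Single Bet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study realizable regression from i.i.d.\ data with labels in $[0,1]$.
\citet{li25} proved that the excess betting loss of every hypothesis in a
finite class controls its mean absolute error, at a rate governed by the
average conditional variance. We give a short proof of this theorem for the
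same loss and under the same assumptions. Against each hypothesis we place one
bet, given in closed form, and compute two moments of its payoff. This removes
the uniform lower deviation bound, the expansion around the conditional mean,
and the case analysis of the original argument. The only probabilistic tool is
Markov's inequality, and all constants are explicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study regression with labels in the unit interval. A learner receives $n$
i.i.d.\ pairs $(x_t,y_t)$ and a class $\cF$ that contains the conditional mean
$f^*$ of the label. It must select a hypothesis $f\in\cF$ whose mean absolute
error $\EE|f(x)-f^*(x)|$ is small. A guarantee is called \emph{second-order}
if it improves as the conditional variance of the label decreases.

\citet[Theorem~3]{li25} obtained such a guarantee from the \emph{betting
loss}, which charges $f$ for the wealth that a gambler could have made by
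betting on its residuals. Their theorem covers all $f\in\cF$ at once, and the
loss uses no information about the variance. The proof takes five lemmas and
a tuning argument with two cases. Much of this work serves to control the
gambler's wealth from below simultaneously over a continuum of strategies.
Since the loss is a maximum over those strategies, it is natural to ask:
\begin{center}
\emph{Is one explicit bet against each hypothesis enough to prove the theorem?}
\end{center}
We show that it is. The gambler bets toward $f^*$ as steeply as the rules
allow and caps the stake at
$\frac14\cdot\mathrm{error}/(\mathrm{variance}+\mathrm{error})$.
Section~\ref{sec:main} states the theorem and explains which steps this choice
removes. Section~\ref{sec:related} attributes the ideas that we reuse.
Appendix~\ref{app:proof} contains the whole proof, which invokes no result
from the papers we cite.

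\section{Preliminaries}
\label{sec:prelim}

\textbf{Notations.}
We abbreviate $f(x)$ to $f_x$ and $\{1,\dots,m\}$ to $[m]$, and we adopt the
convention $0/0:=0$. For $c\ge0$, the projection onto $[-c,c]$ is
$\clip_c(z):=\sign(z)\min\{|z|,c\}$.

\medskip\noindent
\textbf{Regression with bounded labels.}
The sample $D_n=\{(x_t,y_t)\}_{t=1}^n$ consists of $n\ge1$ independent copies
of a random pair $(x,y)\in\cX\times[0,1]$. The class $\cF$ is a finite set of
measurable functions from $\cX$ to $[0,1]$. It is \emph{realizable}: some
$f^*\in\cF$ satisfies $\EE[y\mid x]=f^*_x$. With
$\sigma_x^2:=\EE[(y-f^*_x)^2\mid x]$, we write
\[
  v:=\EE\,\sigma_x^2
  \qquad\text{and}\qquad
  \eps_f:=\EE\,|f_x-f^*_x|
\]
for the average conditional variance and the error of $f$. Neither depends on
the sample.

\section{Second-Order Bound via a Single Bet}
\label{sec:main}

We first recall the loss of \citet{li25}. A bet against $f$ consists of a
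challenger $h\in\cF$, a slope $\phi\in[0,\frac n4]$, and a cap
$c\in[0,\frac14]$. At input $x$ it stakes $\clip_c(\phi(h_x-f_x))$ on the
residual $y-f_x$, so its final wealth is
\[
  W_{\phi,c}(h,f):=\prod_{(x,y)\in D_n}
  \Bigl(1+(y-f_x)\clip_c\bigl(\phi(h_x-f_x)\bigr)\Bigr).
\]
Each of the $n$ factors lies in $[\frac34,\frac54]$. The betting loss is
\[
  L(f):=\max_{h\in\cF}\ \max_{\phi\in[0,n/4]}\ \max_{c\in[0,1/4]}\
  \frac1n\ln W_{\phi,c}(h,f).
\]
The following is Theorem~3 of \citet{li25}, with its three unspecified
numerical constants set to $(c_1,c_2,c_3)=(6,36,6)$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\ell:=\frac1n\ln\frac{|\cF|n}{\delta}$. With
probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
  \eps_f\le
  6\sqrt{v\,\bigl(\ell+\max\{L(f)-L(f^*),0\}\bigr)}
  +36\,\ell+6\bigl(L(f)-L(f^*)\bigr).
\]
\end{theorem}

As in the original statement, the last term keeps its sign. A minimizer
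$\hat f$ of $L$ has $L(\hat f)\le L(f^*)$, so on the same event
\[
  \eps_{\hat f}\le 6\sqrt{\frac{v\ln(|\cF|n/\delta)}{n}}
  +\frac{36\ln(|\cF|n/\delta)}{n}.
\]
Appendix~\ref{app:constants} shows that $c_3$ cannot be lowered below $4.48$.

Theorem~\ref{thm:main} follows by applying Markov's inequality to two
estimates:
\begin{equation}\label{eq:two}
  \EE\,e^{nL(f^*)}\le 2|\cF|n^3
  \qquad\text{and}\qquad
  \EE\,e^{-nL(f)}\le 2\exp\Bigl(-\frac{n\,\eps_f^2}{6(v+\eps_f)}\Bigr).
\end{equation}
The first holds because every bet against $f^*$ is fair, and rounding
$(\phi,c)$ to a grid of $n^3$ points costs at most a factor of two. For the
second we take $h=f^*$ and the largest slope. The stake is then exactly
$c\,\sign(f^*_x-f_x)$ wherever $|f^*_x-f_x|\ge1/n$. Its payoff has mean at
least $c(\eps_f-1/n)$ and second moment at most $c^2(v+\eps_f)$, and these two
moments suffice.

This dispenses with three parts of the proof in \citet[Appendix~B]{li25}.
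\begin{itemize}
\item \textbf{The uniform lower deviation bound.}
Their Lemma~10 bounds the wealth against $f$ from below for all $(\phi,c)$ at
once. This takes a second discretization, a mixture on each cell, and
Lipschitz estimates for both empirical and population quantities. Our bet is
nonrandom, so none of these is needed.

\item \textbf{The expansion around the conditional mean.}
Their Lemmas~7 and~11 isolate $\sigma_x^2$ by centering the payoff. This
produces input-dependent denominators and an auxiliary function that must be
bounded according to the sign of the stake. We do not center. The price is an
extra term $\EE(f_x-f^*_x)^2$, which is at most the error $\eps_f$ that we are
bounding.

\item \textbf{The tuning argument.}
They couple the slope to the cap, set the cap from a ratio of two truncated
moments, and argue separately when that ratio exceeds $\frac14$. Our slope is
fixed. Thanks to the extra term above, our cap $\eps_f/(4(v+\eps_f))$ is always
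admissible, and one quadratic inequality yields both the square-root term and
the linear term of the theorem.
\end{itemize}

\section{Related Work}
\label{sec:related}

\textbf{The betting loss.}
The loss and Theorem~\ref{thm:main} are due to \citet{li25}. From their proof
we keep the plan of bounding $L(f^*)$ above and $L(f)$ below, the challenger
$h=f^*$, and the analysis of reciprocal wealth through the identity
$\frac1{1+u}=1-u+\frac{u^2}{1+u}$. The first estimate in~\eqref{eq:two} is a
shortened form of their Lemma~9, with grid points in place of mixtures over
cells. Our contribution is the second estimate and the direct route from it to
the theorem. An expanded version of their paper appeared as \citet{li26colt}.
All numbering and comparisons here refer to the July 2025 preprint; we have not
checked them against the appendix of the conference version.

\medskip\noindent
\textbf{Regression with heteroscedastic noise.}
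\citet{baraud26} introduced an estimator for fixed design that minimizes
$\sup_h\sum_t(y_t-f_{x_t})\sign(h_{x_t}-f_{x_t})$ over $f$.
\citet{li26sign} analyze it in random design under the name \emph{sign
betting}. They allow misspecification and recover the variance-adaptive rate
in the realizable case. These guarantees concern a different objective, whereas
Theorem~\ref{thm:main} relates the error of every hypothesis to $L$ itself.
Our bet approximates a scaled sign bet, and we share two observations with that
line of work: a sign bet toward $f^*$ has mean payoff $\eps_f$, and the second
moment of the residual is the variance plus the squared error.

\medskip\noindent
\textbf{Betting and fast rates.}
Testing a bounded mean through the wealth of a fair bet underlies the
confidence sets of \citet{waudby23} and \citet{orabona24}. Quadratic
approximation of such products appears in the second-order regret bounds of
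\citet{cb07}. \citet{foster21} derive first-order bounds for the log loss from
exponential moments. Finally, bounding a second moment by the unknown error and
then solving for that error is a standard route to fast rates; see, e.g.,
\citet{bartlett05}.

\section{Conclusion}

The second-order guarantee of the betting loss rests on two facts. Bets against
the true regression function are fair, and one fixed bet against any other
hypothesis $f$ gains log-wealth at a rate of order at least
$\eps_f^2/(v+\eps_f)$, up to an $O(1/n)$ correction. Uniformity over the
gambler's parameters is needed only at $f^*$, and the factor $n$ inside the
logarithm enters only there. A sharper upper tail bound for $L(f^*)$ would
therefore improve that factor with no change to the rest of the proof.

\clearpage
\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{lemma}\label{lem:fair}
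$\EE\,e^{nL(f^*)}\le 2|\cF|n^3$.
\end{lemma}

\begin{proof}
Let $G:=\{(\frac i{4n},\frac j{4n}): i\in[n^2],\,j\in[n]\}$. Each
$(\phi,c)\in[0,\frac n4]\times[0,\frac14]$ is within $\frac1{4n}$ of some
$(\phi',c')\in G$ in both coordinates. This rounding moves
$\min\{\phi|h_x-f^*_x|,c\}$, and hence each factor of the wealth, by at most
$\frac1{4n}$. The factors are at least $\frac34$, so
\[
  W_{\phi,c}(h,f^*)\le\Bigl(1+\frac1{3n}\Bigr)^{n}W_{\phi',c'}(h,f^*)
  \le2\,W_{\phi',c'}(h,f^*).
\]
Thus $e^{nL(f^*)}\le2\sum_{h\in\cF}\sum_{(\phi',c')\in G}W_{\phi',c'}(h,f^*)$.
Since $\EE[y-f^*_x\mid x]=0$, each of the $|\cF|n^3$ summands is a product of
independent factors with mean one.
\end{proof}

\begin{lemma}\label{lem:bet}
For $f\in\cF$, let $\psi_f:=\dfrac{\eps_f^2}{6(v+\eps_f)}$. Then
$\EE\,e^{n(\psi_f-L(f))}\le2$.
\end{lemma}

\begin{proof}
Write $\Delta_x:=f^*_x-f_x$, and define the cap, the stake, and the payoff by
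\[
  c:=\frac{\eps_f}{4(v+\eps_f)}\in\Bigl[0,\frac14\Bigr],\qquad
  b_x:=\clip_c\Bigl(\frac n4\Delta_x\Bigr),\qquad
  u:=(y-f_x)\,b_x .
\]
We always have $\Delta_xb_x\ge0$, and $\Delta_xb_x=c|\Delta_x|$ when
$|\Delta_x|\ge\frac1n$. Hence $\Delta_xb_x\ge c(|\Delta_x|-\frac1n)$ for every
$x$. Given $x$, the residual $y-f_x$ has mean $\Delta_x\in[-1,1]$ and variance
$\sigma_x^2$. Therefore
\begin{align*}
  \EE u&=\EE[\Delta_xb_x]\ge c\,\eps_f-\frac1{4n},\\
  \EE u^2&\le c^2\,\EE[\sigma_x^2+\Delta_x^2]\le c^2(v+\eps_f)
  =\frac{c\,\eps_f}{4}.
\end{align*}
Since $1+u\ge\frac34$ and $\frac23c\,\eps_f=\psi_f$, these give
\[
  \EE\frac1{1+u}
  =1-\EE u+\EE\frac{u^2}{1+u}
  \le1-c\,\eps_f+\frac1{4n}+\frac{c\,\eps_f}{3}
  \le\exp\Bigl(\frac1{4n}-\psi_f\Bigr).
\]
The bet $(f^*,\frac n4,c)$ is nonrandom and is included in the maximum that
defines $L(f)$. By independence,
\[
  \EE\,e^{-nL(f)}\le\EE\frac1{W_{n/4,\,c}(f^*,f)}
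  =\Bigl(\EE\frac1{1+u}\Bigr)^{n}
  \le e^{1/4-n\psi_f}\le2e^{-n\psi_f}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim is trivial for $\cF=\{f^*\}$, so let $|\cF|\ge2$. By
Lemmas~\ref{lem:fair} and~\ref{lem:bet} and Markov's inequality, each of
\[
  e^{nL(f^*)}\le\frac{4|\cF|n^3}{\delta}
  \qquad\text{and}\qquad
  \sum_{f\in\cF}e^{n(\psi_f-L(f))}\le\frac{4|\cF|}{\delta}
\]
fails with probability at most $\delta/2$. Suppose that both hold. The product
of the right-hand sides is at most $(|\cF|n/\delta)^6=e^{6n\ell}$. Multiplying
the two inequalities and taking logarithms, we get for every $f\in\cF$
\[
  0\le\psi_f\le R_f:=L(f)-L(f^*)+6\ell,
  \qquad\text{so}\qquad
  \eps_f^2\le6vR_f+6R_f\,\eps_f .
\]
For $A,B\ge0$, the inequality $z^2\le A+Bz$ implies $z\le\sqrt A+B$. Hence
\[
  \eps_f\le\sqrt{6vR_f}+6R_f .
\]
Using $R_f\le6(\ell+\max\{L(f)-L(f^*),0\})$ under the square root gives the
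theorem.
\end{proof}

\section{Comparing the Constants}
\label{app:constants}

This section is not used in the proof. It shows that the coefficient $c_3=6$ of
the linear term $L(f)-L(f^*)$ is within a factor $1.34$ of the best possible.

\begin{example}
Let $y\equiv1$ and $\cF=\{f,f^*\}$ with $f\equiv0$ and $f^*\equiv1$. Then $v=0$
and $\eps_f=1$, while $L(f^*)=0$ and $L(f)=\ln\frac54$ for every sample. A
version of Theorem~\ref{thm:main} with constants $(c_1,c_2,c_3)$ therefore
implies $1\le c_2\ell+c_3\ln\frac54$. Letting $n\to\infty$ gives
$c_3\ge1/\ln\frac54>4.48$.
\end{example}

In particular, the value $c_3=\frac52$ printed in the appendix restatement of
\citet[Theorem~12]{li25} cannot hold. A factor $c=\frac14$ is dropped in the
second case of that proof, and restoring it gives $c_3=10$. This does not
affect their Theorem~3, which leaves the constants unspecified.

\end{document}
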